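# A Short Proof of the N4SID Main Projection Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace identification algorithms of the **N4SID** type rest on the main projection theorem of Van Overschee and De Moor. For a finite horizon and infinitely many quasi-stationary data, it expresses the projection of the future outputs on the inputs and past outputs in terms of the system matrices. It assumes that the input is persistently exciting, and that the input and the deterministic state are uncorrelated with the stochastic output. We prove the theorem, including its explicit coefficients, by one subtraction and one orthogonality check. No partitioned inverse, innovation model or Kalman filter is needed. The same argument covers every division of the data into past and future. With the projection taken in the limiting inner product, it also covers singular output covariances. A separate short induction gives the Kalman filter interpretation whenever the filter recursion is defined.

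**Key words:** Subspace identification, orthogonal projection, partial regression, non-steady state Kalman filter

## 1 Introduction

Subspace methods obtain a state space model from projections of input-output data. Their justification requires knowing what these projections converge to. For combined deterministic-stochastic systems, the answer is the main projection theorem of Van Overschee & De Moor (1994), a paper we refer to as VODM.¹ The theorem is exact for a finite number of block rows and for coloured inputs, and it is the basis of their first **N4SID** algorithm.

The original proof evaluates the least squares formula. Two covariance matrices are expanded block by block, one of them is inverted, and most terms of the product then cancel. The monograph of Van Overschee & De Moor (1996) follows the same line.

A more conceptual route comes from stochastic realization theory, see *e.g.* Picci (1996) and Chiuso & Picci (2004a). There the state is projected on the finite data, and the result is recognized as the state of a transient Kalman filter. This quickly explains the shape of the projection. To reach its explicit coefficients, however, the filter still has to be derived, initialized and solved in closed form.

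Regression treatments, as surveyed by Mercère (2013) and used by He *et al.* (2025), work mainly with the steady state predictor. They carry a truncation term that disappears for an infinite past, and so do not give the exact finite horizon formula.

In this paper we obtain the shape and the coefficients in one step, under the excitation and uncorrelatedness assumptions of VODM. We subtract from the outputs the noise free response that starts in the best estimate of the initial state given the inputs. What remains is orthogonal to the inputs, and its two covariances are precisely the matrices that appear in the theorem. The ingredients are classical and are credited in section 5.3. Our contribution is the resulting proof, which is the simplest one we know.

Section 2 fixes the notation. Section 3 states the projection theorem and section 4 its Kalman filter interpretation. Section 5 compares the proof with earlier ones, section 6 treats two singular examples, and section 7 concludes. The proofs are in Appendices A and B and rely on no result of the cited papers.

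¹ Theorem and equation numbers of VODM refer to its report version, ESAT/SISTA 1992-34-I.

## 2 Preliminaries

*This section collects the model, the data matrices and the meaning of a projection for infinitely many data.*

### 2.1 System description

The inputs $u_k\in\mathbb R^m$ and outputs $y_k\in\mathbb R^l$ are related by

$$x^d_{k+1}=Ax^d_k+Bu_k,\qquad y_k=Cx^d_k+Du_k+y^s_k, \tag{1}$$

with $x_k^d\in\mathbb R^n$. The stochastic output $y^s_k$ is the stationary output of the system $x^s_{k+1}=Ax^s_k+w_k$, $y^s_k=Cx^s_k+v_k$, driven by white noise. We use only its covariances $\Lambda_k=\mathbf E[y^s_{q+k}(y^s_q)^t]$. With $G=\mathbf E[x^s_{q+1}(y^s_q)^t]$, they satisfy

$$\Lambda_k=CA^{k-1}G=\Lambda_{-k}^t\qquad(k\ge1). \tag{2}$$

The following matrices are those of VODM:

- The observability matrix $\Gamma_k$ has block rows $C,CA,\dots,CA^{k-1}$.
- The reversed controllability matrices are $\Delta^d_k=(A^{k-1}B\ \cdots\ AB\ \ B)$ and $\Delta^s_k=(A^{k-1}G\ \cdots\ AG\ \ G)$.
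- $H^d_k$ is the lower block triangular Toeplitz matrix with first block column $D,CB,\dots,CA^{k-2}B$.
- $L^s_k$ is the $k\times k$ block matrix with $(a,b)$ block $\Lambda_{a-b}$.

### 2.2 Block Hankel matrices

Let $U_{a|b}$ have the block rows $(u_c\ u_{c+1}\ \cdots\ u_{c+j-1})$ for $c=a,\dots,b$. Define $Y_{a|b}$ and $Y^s_{a|b}$ likewise, and put $X^d_k=(x^d_k\ \cdots\ x^d_{k+j-1})$. We fix $i$ and abbreviate $U=U_{0|2i-1}$ and $Y^s=Y^s_{0|2i-1}$.

For $1\le k\le 2i-1$ and $r=2i-k$, the subscripts $p$ (past) and $f$ (future) stand for $0|k-1$ and $k|2i-1$. Iterating (1) gives $x^d_{q+c}=A^cx^d_q+\sum_{b<c}A^{c-1-b}Bu_{q+b}$, and stacking the outputs yields

$$
\begin{aligned}
Y_p&=\Gamma_kX^d_0+H^d_kU_p+Y^s_p,\\
Y_f&=\Gamma_r\,(A^kX^d_0+\Delta^d_kU_p)+H^d_rU_f+Y^s_f .
\end{aligned}\tag{3}
$$

### 2.3 Limits and projections

Write $\langle M,N\rangle=\lim_{j\to\infty}\frac1jMN^t$, and $M\perp N$ when this limit is zero. As in VODM, the data are quasi-stationary, in the sense that the limits

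$$R=\langle U,U\rangle,\qquad S=\langle X^d_0,U\rangle,\qquad P^d=\langle X^d_0,X^d_0\rangle$$

exist and $\langle Y^s,Y^s\rangle=L^s_{2i}$. Counting blocks from zero, the $(a,b)$ block of $\langle Y^s_f,Y^s_p\rangle$ is $\Lambda_{k+a-b}=CA^a\cdot A^{k-1-b}G$. Hence

$$\langle Y^s_p,Y^s_p\rangle=L^s_k,\qquad\langle Y^s_f,Y^s_p\rangle=\Gamma_r\Delta^s_k. \tag{4}$$

The projection of $M$ on $W$ is defined by the normal equations:

$$M/W=\Theta W\quad\text{if}\quad M-\Theta W\perp W, \tag{5}$$

with $\Theta$ independent of $j$.

If $\langle W,W\rangle$ is invertible, then $\Theta=\langle M,W\rangle\langle W,W\rangle^{-1}=\lim_{j\to\infty}MW^t(WW^t)^{-1}$. This is the projection "for $j\to\infty$" of VODM.

If $\langle W,W\rangle$ is singular, (5) still determines $\Theta W$ up to rows of zero norm, since two solutions satisfy $(\Theta-\Theta')W\perp W$. In that case our statements concern this limiting projection only.

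## 3 The Main Projection

*We state the theorem for an arbitrary boundary between past and future, and explain where its matrices come from.*

For an initial covariance $P_0$, put

$$\psi_k=\Gamma_kP_0\Gamma_k^t+L^s_k,\qquad\chi_k=A^kP_0\Gamma_k^t+\Delta^s_k,\qquad Q_k=\chi_k\psi_k^\dagger, \tag{6}$$

where $\dagger$ is the Moore-Penrose inverse. The object of interest is

$$Z_k=Y_f/W_k,\qquad W_k=\begin{pmatrix}U\\Y_p\end{pmatrix}.$$

**Theorem 1 Main projection**

*In the setting of section 2, suppose that*

- *the stochastic output is uncorrelated with the input and the deterministic state: $Y^s\perp U$ and $Y^s\perp X^d_0$;*
- *the input is persistently exciting of order $2i$: $R$ is invertible.*

*Take $P_0=P^d-SR^{-1}S^t$ in (6). Then, for every $1\le k\le2i-1$,*

$$Z_k=\Gamma_{2i-k}\,\hat X_k+H^d_{2i-k}\,U_{k|2i-1}, \tag{7}$$

*where*

$$\hat X_k=\left(\begin{array}{c|c|c}A^k-Q_k\Gamma_k&\Delta^d_k-Q_kH^d_k&Q_k\end{array}\right)\begin{pmatrix}SR^{-1}U_{0|2i-1}\\U_{0|k-1}\\Y_{0|k-1}\end{pmatrix}. \tag{8}$$

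*If $\psi_k$ is invertible, then so is $\langle W_k,W_k\rangle$, and the least squares coefficients for finite $j$ converge to those in (7)-(8).*

Appendix A contains the proof.

The cases $k=i$ and $k=i+1$ are Theorem 2 of VODM, formulas (15)-(20). That theorem also assumes a non-zero stochastic subsystem, for the sole purpose of inverting covariance matrices. Whenever the inverses in its formulas exist, $\psi_k^\dagger=\psi_k^{-1}$ and the formulas coincide with ours.

The idea of the proof is visible once (8) is regrouped. With $\hat X_0=SR^{-1}U$,

$$\hat X_k=\underbrace{A^k\hat X_0+\Delta^d_kU_p}_{\text{simulated state}}+Q_k\underbrace{\big(Y_p-\Gamma_k\hat X_0-H^d_kU_p\big)}_{\text{past simulation error}}. \tag{9}$$

The simulation is a linear function of $U$, so the projection leaves it unchanged. Its errors are orthogonal to $U$. The past errors have covariance $\psi_k$, and their covariance with the future errors is $\Gamma_r\chi_k$. Thus $\Gamma_rQ_k$ is just the regression coefficient of the future errors on the past errors.

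## 4 A Bank of Kalman Filters

*Theorem 1 does not depend on this section. We include it so that the interpretation of $\hat X_k$ is proved here as well.*

In the form used by VODM, the non-steady state Kalman filter reads

$$\hat x_{q+1}=A\hat x_q+Bu_q+K_q(y_q-C\hat x_q-Du_q), \tag{10}$$

$$\Sigma_q=\Lambda_0+CP_qC^t,\qquad K_q=(AP_qC^t+G)\Sigma_q^{-1},\qquad P_{q+1}=AP_qA^t-K_q(AP_qC^t+G)^t. \tag{11}$$

Here $P_q$ is the usual error covariance minus the stationary covariance of $x^s_q$, so it may be indefinite.

**Theorem 2 Kalman filter**

*Let $\hat x_0$ be any vector and $P_0$ any symmetric matrix. The recursion (10)-(11) is defined for $q=0,\dots,k-1$ if and only if $\psi_1,\dots,\psi_k$ are invertible. In that case*

$$\hat x_k=(A^k-Q_k\Gamma_k)\hat x_0+(\Delta^d_k-Q_kH^d_k)\begin{pmatrix}u_0\\\vdots\\u_{k-1}\end{pmatrix}+Q_k\begin{pmatrix}y_0\\\vdots\\y_{k-1}\end{pmatrix}. \tag{12}$$

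This is Theorem 3 of VODM, and it is proved in Appendix B.

Now assume the hypotheses of Theorem 1, with $i\ge2$ and $\psi_{i+1}$ invertible. Being a covariance matrix, $\psi_{i+1}$ is then positive definite, and so are its leading submatrices $\psi_1,\dots,\psi_i$. Three consequences follow.

1. Comparing (8) with (12), corresponding columns of $\hat X_i$ and $\hat X_{i+1}$ are consecutive states of one filter. This filter starts from $P_0=P^d-SR^{-1}S^t$ and the matching column of $SR^{-1}U$.

2. The matrix $\rho=Y_{i|i}-C\hat X_i-DU_{i|i}$ is the first block row of $Y_{i|2i-1}-Z_i$. It is therefore orthogonal to $U$, $Y_{0|i-1}$ and $\hat X_i$. By (10),
$$\hat X_{i+1}=A\hat X_i+BU_{i|i}+K_i\rho,\qquad Y_{i|i}=C\hat X_i+DU_{i|i}+\rho .$$
These are the equations (31)-(32) of VODM, from which the system matrices are estimated.

3. Taking zero inputs and outputs in (10) and (12) gives
$$A^i-Q_i\Gamma_i=(A-K_{i-1}C)\cdots(A-K_0C).$$
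This is formula (50) of VODM, which underlies the bias analysis of their second algorithm.

## 5 Connection with existing proofs

### 5.1 Direct inversion

VODM compute $\langle Y_f,W_i\rangle\langle W_i,W_i\rangle^{-1}$ with the formula for a partitioned inverse. The coefficient of $Y_p$ alone involves a sum of thirteen matrix products, ten of which cancel. All ten come from the response to the input. We remove that response before forming any covariance, so these terms never arise.

### 5.2 The geometric argument

The shortest earlier route known to us is the Hilbert space argument mentioned in the introduction. To arrive at (7)-(8), it takes four steps:

1. Express the future outputs through the full state, the future inputs and the future noise.
2. Show that this noise is orthogonal to the data. This gives (7), with $\hat X_k$ the projected state.
3. Show, by orthogonalizing the outputs one at a time, that the projected state obeys a Kalman filter, and identify its initial state and covariance.
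4. Solve that filter in closed form, as in Theorem 2.

Steps 1 and 2 are short, but they leave $\hat X_k$ unevaluated. The content of (8) lies in steps 3 and 4, which are both inductions on time. Appendix A replaces all four steps by a single orthogonality check. It has no induction, and it never refers to $x^s_k$, $w_k$ or $v_k$. In particular, it needs orthogonality assumptions only on $y^s_k$, exactly as the theorem is stated.

### 5.3 Partial regression and orthogonal decomposition

Removing one group of regressors before regressing on the others goes back to Frisch & Waugh (1933) and Lovell (1963).

The closest earlier idea in subspace identification is the orthogonal decomposition of Picci & Katayama (1996) and Chiuso & Picci (2004b). There, on a finite interval, the output minus its projection on the inputs consists of the stochastic output and a term due to the unknown initial state. That splitting is our (13). It is used in those papers to identify the two subsystems separately, with the initial state term acting as a perturbation. We keep this term, and read $\psi_k$ and $\chi_k$ from the covariances of the sum.

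The reading of $SR^{-1}U$ as a projected initial state is due to VODM, who offer it as an interpretation after their proof. Here it is the starting point.

The recursion (16) and the identities (17) of Appendix B also occur in VODM. We verify them by multiplication instead of deriving them from partitioned inverses. The underlying link between Riccati recursions and block elimination is classical (Kailath *et al.*, 2000).

## 6 Examples

### 6.1 A repeated sensor

Since $\psi_k\ge L^s_k$ in Theorem 1, a positive definite $L^s_k$ guarantees that $\psi_k$ is invertible. A non-zero stochastic subsystem does not.

To see this, take a noisy single output system that satisfies the hypotheses of VODM, and record its output twice. The hypotheses remain true. But the rows of $\psi_k$ now occur in identical pairs, so $\psi_k$ is singular for every $k$. For several outputs, invertibility must therefore be read as an implicit assumption of the original statement. Theorem 1 applies to this system as it stands.

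### 6.2 A noise free system

Under the hypotheses of Theorem 1, let $y^s_k=0$, so that $G=0$ and $L^s_k=0$, and let $\Gamma_k$ have full column rank. Then $\chi_k=A^k\Gamma_k^\dagger\psi_k$.

In the notation of Appendix A, $E_p=\Gamma_kE$, and $\psi_k\psi_k^\dagger E_p=E_p$ up to rows of zero norm. Hence $Q_kE_p=A^kE$, and (9) gives

$$\hat X_k=A^kX^d_0+\Delta^d_kU_p=X^d_k$$

up to such rows. The limiting projection thus recovers the true state. VODM treat this case by a separate argument.

## 7 Conclusions

Under the excitation and uncorrelatedness assumptions of VODM, the main projection of **N4SID** is a noise free simulation plus one regression between simulation errors. This observation proves the theorem in a few lines, for every boundary between past and future. For the limiting projection, no rank condition on the outputs is needed. The Kalman filter, whenever it is defined, computes the same regression recursively.

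## Appendices

## A Proof of Theorem 1

Put $\hat X_0=SR^{-1}U$ and $E=X^d_0-\hat X_0$. Then $\langle E,U\rangle=S-S=0$, and so $\langle E,E\rangle=\langle E,X_0^d\rangle=P_0$. By hypothesis, $E\perp Y^s$.

Subtract from (3) the noise free response that starts in $\hat X_0$:

$$
\begin{aligned}
E_p&\stackrel{\rm def}{=}Y_p-\Gamma_k\hat X_0-H^d_kU_p&&=\ \Gamma_kE+Y^s_p,\\
E_f&\stackrel{\rm def}{=}Y_f-\Gamma_r(A^k\hat X_0+\Delta^d_kU_p)-H^d_rU_f&&=\ \Gamma_rA^kE+Y^s_f .
\end{aligned}\tag{13}
$$

The right hand sides are orthogonal to $U$. By (4) and (6), they have the covariances

$$\langle E_p,E_p\rangle=\psi_k,\qquad\langle E_f,E_p\rangle=\Gamma_r\chi_k .$$

Therefore $\mathcal R=E_f-\Gamma_rQ_kE_p$ is orthogonal to $U$, and

$$\langle\mathcal R,E_p\rangle=\Gamma_r\chi_k\,(I-\psi_k^\dagger\psi_k)=0 \tag{14}$$

(for singular $\psi_k$, see the first note below). Since $Y_p-E_p$ is a linear function of $U$, it follows that $\mathcal R\perp W_k$.

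By the definitions in (13) and by (9),

$$\mathcal R=Y_f-\big(\Gamma_r\hat X_k+H^d_rU_f\big).$$

The bracket is a linear function of $W_k$, so by (5) it equals $Z_k$. $\square$

**Notes:**

- *Singular $\psi_k$.* The symmetric matrix $J=I-\psi_k^\dagger\psi_k$ satisfies $\langle JE_p,JE_p\rangle=J\psi_kJ=0$. The Cauchy-Schwarz inequality gives $\Gamma_r\chi_kJ=\langle E_f,JE_p\rangle=0$, which is (14).

- *Invertible $\psi_k$.* We have $\binom{U}{E_p}=TW_k$ with $T$ unit block triangular, so $T\langle W_k,W_k\rangle T^t=\operatorname{diag}(R,\psi_k)$. Hence $\langle W_k,W_k\rangle$ is invertible, and the coefficients converge by section 2.3. This is the last assertion of the theorem.

## B Proof of Theorem 2

Let $\Pi_q=A^qP_0(A^q)^t$. Splitting off the last block in (6), and using (2), gives

$$\chi_{q+1}=\begin{pmatrix}A\chi_q&A\Pi_qC^t+G\end{pmatrix},\qquad
\psi_{q+1}=\begin{pmatrix}\psi_q&\chi_q^tC^t\\C\chi_q&\Lambda_0+C\Pi_qC^t\end{pmatrix}, \tag{15}$$

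where $\chi_0$ and $\psi_0$ are empty. As long as the filter is defined, each $P_q$ is symmetric. Starting from an empty $F_0$, put

$$F_{q+1}=\begin{pmatrix}(A-K_qC)F_q&K_q\end{pmatrix}. \tag{16}$$

**The gains.** We claim that

$$F_q\psi_q=\chi_q,\qquad F_q\chi_q^t=\Pi_q-P_q. \tag{17}$$

Both identities are trivial for $q=0$. If they hold for $q$, then (15), (16) and (11) give

$$
\begin{aligned}
F_{q+1}\psi_{q+1}&=\begin{pmatrix}A\chi_q&\ (A-K_qC)(\Pi_q-P_q)C^t+K_q(\Lambda_0+C\Pi_qC^t)\end{pmatrix}\\
&=\begin{pmatrix}A\chi_q&\ A\Pi_qC^t-AP_qC^t+K_q\Sigma_q\end{pmatrix}=\chi_{q+1},\\[4pt]
F_{q+1}\chi_{q+1}^t&=(A-K_qC)(\Pi_q-P_q)A^t+K_q(A\Pi_qC^t+G)^t\\
&=\Pi_{q+1}-AP_qA^t+K_q(AP_qC^t+G)^t=\Pi_{q+1}-P_{q+1}.
\end{aligned}
$$

**Invertibility.** In (15), subtract $CF_q$ times the first block row of $\psi_{q+1}$ from the second. By (17), the second row becomes $(0\ \ \Sigma_q)$. Hence $\det\psi_{q+1}=\det\psi_q\,\det\Sigma_q$, with $\det\psi_0=1$. By induction on $q$, the filter can run for $k$ steps exactly when $\psi_1,\dots,\psi_k$ are invertible. In that case (17) gives $F_k=Q_k$.

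**The state.** Let $\bar x_{q+1}=A\bar x_q+Bu_q$ with $\bar x_0=\hat x_0$, and let $e_q=y_q-C\bar x_q-Du_q$. By (10),

$$\hat x_{q+1}-\bar x_{q+1}=(A-K_qC)(\hat x_q-\bar x_q)+K_qe_q .$$

Comparing with (16), we get $\hat x_k=\bar x_k+F_k\mathbf e$, where $\mathbf e$ stacks $e_0,\dots,e_{k-1}$. With $\mathbf u$ and $\mathbf y$ stacked in the same way,

$$\bar x_k=A^k\hat x_0+\Delta^d_k\mathbf u,\qquad\mathbf e=\mathbf y-\Gamma_k\hat x_0-H^d_k\mathbf u .$$

Substituting these expressions and $F_k=Q_k$ yields (12). $\square$
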